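\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\trim}{trim}

\title{Correlation clustering without good clusters or high degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lolck, Thorup and Yan [arXiv'26] showed that the pivot algorithm improves on graphs with no good clusters, and that an $\eps$-good cluster can be deleted at a factor $2+O(\eps)$. We ask what it really costs to get rid of good clusters. For local deletion, we show that the factor $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. However, by sharing good clusters between copies of the graph, we eliminate all of them at a factor $1+O(\eps)$. Going further, we give a linear-time randomised reduction, with loss $1+\eps$, from arbitrary graphs to unweighted graphs whose maximum degree depends only on $\eps$. The approximability of correlation clustering is therefore determined by graphs of bounded degree.
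\end{abstract}

\section{Introduction}
In correlation clustering we are given an unweighted, undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, and must partition $V$ into any number of clusters. We pay one unit for each edge between two clusters and one unit for each non-adjacent pair inside a cluster.\footnote{Equivalently, we minimise disagreements in a complete signed graph. Degrees and $m$ always refer to the $+$ edges.} The minimum cost is denoted $\opt(G)$.

Clusters that are almost isolated cliques play a special role in this problem. They are easy to find, but they have very many edges and very few errors, so a small relative inaccuracy on them can ruin an approximation guarantee. This paper asks whether they can be eliminated before an algorithm ever sees the graph, and at what price.

\subsection{Prior work}
Bansal, Blum and Chawla \cite{BBC04} proved the problem NP-hard and gave a deterministic constant approximation. The pivot algorithm of Ailon, Charikar and Newman \cite{ACN08} achieves an expected ratio of $3$ in linear time. Rounding of convex relaxations has since given $2.06$ \cite{CMSY15}, $1.994+\eps$ \cite{CLN22}, $1.73$ \cite{CLLN23}, $1.485+\eps$ \cite{CCL24}, $1.3865+\eps$ \cite{GS26}, and most recently $4/3-10^{-63}$ \cite{AK26}.

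Near-cliques are the known tight examples for the pivot algorithm. Treating them separately gives the ratios $2.997$ of Behnezhad et al.\ \cite{BCC24} and $2.9991$ of Lolck, Thorup and Yan \cite{LTY26}. The latter paper is our starting point. It shows that a pivot step has ratio $3-\Omega(\eps)$ if no cluster is $\eps$-good-on-average. It also proposes a preprocessing step that deletes an $\eps$-good cluster, together with some nearby vertices, at ratio $2+O(\eps)$. This step is too expensive for any algorithm with ratio below $2$.

The earlier result closest to ours is the preclustering of Cohen-Addad, Lee, Li and Newman \cite{CLLN23}, developed further in \cite{CCL24,CLP24}. At a loss of $1+\eps$, it fixes the status of all but $O_\eps(\opt)$ pairs. Its output is a constrained instance, in which the good clusters are still present and the degrees are unbounded. Each algorithm has to be analysed against these constraints. On the exact side, there is a kernel with $2\opt$ vertices but unbounded degree \cite{CM12}, and the subexponential algorithm of Firbas and Sorge \cite{FS26} passes through sparse weighted instances.

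Degree reduction is classical for constraint satisfaction \cite{PY91,Tre01}, where one can keep a sparse subset of the constraints. Here that is not possible, because dropping an edge turns it into the opposite constraint. Vertex sampling is known to preserve the value of Max-Cut and related problems \cite{GGR98,FS02,BHHS11}, and Bhaskara, Daruki and Venkatasubramanian \cite{BDV18} extended this to maximising agreements. Their error is a fraction of the number of constraints, which in our setting means $\eps n^2$. As far as we know, no ratio-preserving reduction to bounded degree, or to graphs without good clusters, was known for minimising disagreements.

\subsection{Technical Overview}
A \emph{reduction with loss $\lambda$} maps $G$ to an ordinary unweighted graph $H$, and maps clusterings of $H$ back to clusterings of $G$. For every $\rho\ge1$, running a $\rho$-approximation algorithm on $H$ must give a $\lambda\rho$-approximation for $G$. Ratios of randomised algorithms are in expectation. Our main result is the following.

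\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12]$, Algorithm~\ref{alg:main} is a reduction with loss $1+\eps$ to graphs of maximum degree $2^{O(\eps^{-2}\log(1/\eps))}$. It takes expected time $O_\eps(n+m)$, and $H$ has $\mathrm{poly}(1/\eps)\cdot\opt(G)$ vertices in expectation.
\end{theorem}

\begin{algorithm}[h]
\caption{Reduction to bounded degree}\label{alg:main}
\begin{algorithmic}[1]
\State Replace each vertex by $\mathrm{poly}(1/\eps)$ twins, and run the pivot algorithm.
\State Replace the good clusters that it finds by tolls on the other vertices (Section~\ref{sec:tolls}).
\State Sample those vertices inversely to their degrees, and build $H$ from the sample (Section~\ref{sec:degree}).
\State Cluster $H$ with any algorithm.
\State Exchange the sample for the real vertices in small steps, greedily (Section~\ref{sec:lift}).
\State Put the good clusters back, and keep one random twin of each vertex.
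\end{algorithmic}
\end{algorithm}

Bounded degree is a strong way of having no good clusters. If the maximum degree is $\Delta$ and $\eta<1/(\Delta+2)$, then every $\eta$-good cluster is an isolated clique and can be discarded. If we only want the hypothesis used in \cite{LTY26}, there is a deterministic reduction whose loss is linear in the goodness parameter.

\begin{theorem}\label{thm:fold}
For every $\eps\in(0,10^{-6}]$, there is a deterministic polynomial-time reduction with loss $1+O(\eps)$ to graphs in which no cluster is $\eps$-good-on-average.
\end{theorem}

Both reductions postpone the decision of which vertices join a good cluster. Our third result shows that making this decision on the spot costs the factor $2$ of \cite{LTY26}, even if we may inspect the whole graph. Let $\alg(C)$ count the non-edges inside $C$ and the edges leaving $C$. Let $N(K)$ consist of $K$ and its neighbours.

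\begin{theorem}\label{thm:delete}
Fix $\eps,\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time procedure can, given $G$ and an $\eps$-good cluster $K$, choose $C$ with $K\subseteq C\subseteq N(K)$ such that
\[\E[\alg(C)]\le(2-\gamma)\,\E[\opt(G)-\opt(G-C)].\]
\end{theorem}

The procedure of \cite{LTY26} first absorbs vertices that provably belong with $K$ and then makes a choice of this form. On our hard instances it absorbs nothing.

Theorem~\ref{thm:main} has two ingredients, which meet in the following problem.

\begin{definition}
A \emph{toll instance} $I=(F,r)$ is a graph $F$ on a vertex set $L$ with an integer $r_v\ge0$ for each $v\in L$. A solution consists of a set $U\subseteq L$ of vertices that \emph{exit} and a clustering of $L\setminus U$. Its cost is $\sum_{v\notin U}r_v$ plus the cost in $F$ of this clustering extended by singletons for $U$.
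\end{definition}

Exiting stands for joining a good cluster, and $r_v$ is what $v$ gives up by not doing so. Few vertices can join any one good cluster, so they hardly interact there. Once the good clusters are gone, the number of edges is comparable to the optimum.

\begin{theorem}\label{thm:tolls}
Let $0<\beta\le10^{-4}$. Given a clustering of $G$ of cost $\Gamma$, we can compute in linear time a number $Z\ge0$ and a toll instance $I=(G[L],r)$ with $r_v\le d_G(v)$, such that
\[\sum_{v\in L}d_G(v)\le 4\Gamma/\beta\qquad\text{and}\qquad Z+\opt(I)\le\opt(G)+O(\beta\Gamma).\]
Any solution $\tau$ of $I$ yields, in linear time, a clustering of $G$ of cost at most $Z+\cost(\tau)+O(\beta\Gamma)$.
\end{theorem}

We can now afford an error of a small fraction of the remaining edges, so we sample a constant number of vertices per neighbourhood. The difficulty is that a clustering of the sample might exploit its random fluctuations. We show that it cannot, although the number of clusters is unbounded and the degrees span many scales. In the sample the tolls are bounded, so small cliques can simulate them.

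\begin{theorem}\label{thm:degree}
Let $\Lambda\ge2$ be a power of two and $I=(F,r)$ a toll instance. Suppose each vertex has a weight $w(v)\ge\max\{d_F(v),r_v,\Lambda^{13}\}$ that is a power of two, and let $W=\sum_vw(v)$. We can construct a random graph $H$ with maximum degree at most $2\Lambda^{\Lambda+14}$ and at most $2W$ vertices in expectation, such that a $\rho$-approximation for $H$ yields a solution of $I$ of expected cost at most
\[\rho\opt(I)+O(\rho W/\Lambda).\]
Both directions take expected time $O_\Lambda(W)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ be a sufficiently small constant times $\eps$, and let $\Lambda$ be the power of two in $[\beta^{-2},2\beta^{-2})$. Replace each vertex by $\Lambda^{13}$ twins, which preserves approximation ratios by Lemma~\ref{lem:twins}, and call the result $G$ again. The pivot algorithm gives a clustering of cost $\Gamma$ with $\E[\Gamma]\le3\opt(G)$. Apply Theorem~\ref{thm:tolls}, and then Theorem~\ref{thm:degree} with $w(v)$ equal to $d_G(v)$ rounded up to a power of two. Then $W\le8\Gamma/\beta$, so $W/\Lambda\le8\beta\Gamma$. As $Z\ge0$, the expected cost is at most
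\[\E\bigl[\rho(Z+\opt(I))+O(\rho\beta\Gamma)\bigr]\le(1+O(\beta))\,\rho\opt(G).\]
The bounds on degree, size and time follow from $\Lambda=O(\eps^{-2})$ and $W\le 2\sum_v d_G(v)$.
\end{proof}

\begin{corollary}
Let $\rho^*$ be the infimum of the ratios achievable in randomised polynomial time.
\begin{enumerate}
\item On graphs of maximum degree $\Delta$, the infimum is at least $\rho^*-O\bigl(\sqrt{\log\log\Delta/\log\Delta}\bigr)$.
\item On graphs with no $\eps$-good-on-average cluster, it is at least $\rho^*-O(\eps)$.
\item A polynomial-time algorithm with cost at most $\rho\opt+\eps^2m$, where $\eps\le10^{-6}$, gives a $(1+O(\eps))\rho$-approximation. The latter is deterministic if the former is.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two parts restate Theorems~\ref{thm:main} and~\ref{thm:fold}. For the third, run the algorithm on the graph $H$ of Theorem~\ref{thm:fold}. Summing \eqref{eq:vol} below over an optimal clustering gives $|E(H)|\le(1+1/\eps)\opt(H)$.
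\end{proof}

So any future algorithm may assume bounded degree, and any inapproximability bound carries over to bounded degree under randomised reductions, up to $\eps$. For example, at maximum degree $\Delta$ all optimal clusters are connected and have at most $2\Delta+1$ vertices. The cluster LP of \cite{CCL24} restricted to such sets has linear size and can be written down explicitly.

These are structural results. We do not improve the best known ratio, and our constants are far from practical. We leave open whether the degree in Theorem~\ref{thm:main} can be made polynomial in $1/\eps$.

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and three tools. Section~\ref{sec:delete} proves the lower bound for deletion. Section~\ref{sec:tolls} introduces the tolls, and Section~\ref{sec:fold} uses them to prove Theorem~\ref{thm:fold}. Sections~\ref{sec:lift} and~\ref{sec:degree} contain the sampling argument. Two calculations are placed in the appendix.

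\section{Preliminaries}\label{sec:prelim}
As in \cite{LTY26}, the neighbourhood $N(v)$ contains $v$, and $d(v)=|N(v)|$. A cluster is any non-empty set of vertices. We write $\partial C$ for the number of edges leaving $C$, and
\[\vol(C)=\sum_{u\in C}d(u),\qquad \err(C)=\sum_{u\in C}|N(u)\triangle C|.\]
Summing $\err$ over a clustering gives twice its cost.

\begin{definition}[\cite{LTY26}]
A cluster $C$ is \emph{$\eps$-good} if every $u\in C$ has $|N(u)\triangle C|\le\eps|C|$. It is \emph{$\eps$-good-on-average} if $\err(C)\le\eps|C|^2$.
\end{definition}

A cluster that is not $\eps$-good-on-average satisfies
\begin{equation}\label{eq:vol}
\vol(C)\le|C|^2+\err(C)\le(1+1/\eps)\err(C).
\end{equation}

The graph $G^t$ replaces each vertex of $G$ by a clique of $t$ \emph{twins}, and each edge by a complete bipartite graph. The following fact is standard.

\begin{lemma}\label{lem:twins}
Given a clustering of $G^t$ of cost $c$, keep one twin of each vertex, uniformly and independently. The resulting clustering of $G$ has expected cost at most $c/t^2$. Moreover, $\opt(G^t)=t^2\opt(G)$.
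\end{lemma}
\begin{proof}
Each violated pair is kept with probability at most $1/t^2$. Conversely, a clustering of $G$ gives one of $G^t$ that costs $t^2$ times as much.
\end{proof}

For a toll instance $I=(F,r)$, let $G(I)$ be the graph obtained from $F$ by adding, for each $v$, a new clique $Q_v$ of $r_v$ vertices that are all adjacent to $v$.

\begin{lemma}\label{lem:gadget}
We have $\opt(G(I))=\opt(I)$. Any clustering of $G(I)$ yields, in linear time, a solution of $I$ that costs no more.
\end{lemma}
\begin{proof}
Given a solution of $I$, use the cluster $Q_v\cup\{v\}$ if $v$ exits and the cluster $Q_v$ otherwise. This preserves the cost. Given a clustering of $G(I)$, restrict it to $L$ and let the resulting singletons exit. If $v$ does not exit, it shares a cluster with another $u\in L$. Then for each $a\in Q_v$, one of the pairs $av$ and $au$ was violated. These pairs pay the toll of $v$.
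\end{proof}

For a non-empty bounded set $\mathcal F\subseteq\mathbb R^J$, let $R(\mathcal F)=\E\sup_{f\in\mathcal F}\sum_{v\in J}\sigma_vf(v)$, where the $\sigma_v$ are independent uniform signs. The next lemma follows from $2\max\{f,g\}=f+g+|f-g|$ and the Ledoux--Talagrand contraction principle.

\begin{lemma}[{\cite[Lemma 9.1]{MRT18}}]\label{lem:max}
Let $\mathcal F$ be the set of coordinatewise maxima $\max\{f_0,\dots,f_k\}$ with $f_i\in\mathcal F_i$. Then $R(\mathcal F)\le\sum_iR(\mathcal F_i)$.
\end{lemma}

\section{The price of deleting a good cluster}\label{sec:delete}
Let $g(x)=\opt(G-x)+d(x)-1-\opt(G)$ be the extra cost of forcing $x$ to be a singleton. Call $x$ \emph{free} if $g(x)=0$. We first show that free vertices are hard to recognise, and then that a better deletion procedure would recognise them.

\begin{lemma}\label{lem:free}
If deciding whether a given vertex is free is in $\mathrm{BPP}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
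\end{lemma}
\begin{proof}
Fix $G$, a vertex $x$ with $g=g(x)$, and an integer $s\ge1$. Add $2s-1$ new vertices that form a clique $Q$ together with $x$. Add one more vertex $y$, adjacent to exactly $s$ of the new vertices. By Lemma~\ref{lem:gadget}, the best clustering with $y$ as a singleton costs $\opt(G)+s+\min\{g,2s-1\}$. We claim that $y$ is free if and only if $g\le2s-2$.

If $g\ge2s-1$, cluster $G$ optimally and put $y$ with $Q\setminus\{x\}$. This costs $\opt(G)+(2s-1)+(s-1)$, so $y$ is not free.

Now let $g\le2s-2$, and take any clustering. If the pairs at $y$ cost at least $s$, we can make $y$ a singleton without loss. Otherwise, let $S$ be the cluster of $y$ and $a=\min\{|Q\cap S|,|Q\setminus S|\}$. As $y$ is adjacent to exactly half of $Q$, the pairs at $y$ cost at least $s-a$. Hence $1\le a\le s$. At least $a(2s-a)$ edges of $Q$ are cut, so the total cost is at least
\[\opt(G)+s+a(2s-1-a)\ge\opt(G)+s+(2s-2)\ge\opt(G)+s+g.\]
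This proves the claim.

Trying $s=1,\dots,n$ determines $g(x)$ up to an additive $1$. Deleting the vertices one by one then determines the optimum of any graph up to its number of vertices. For $G^t$ with $t=3n$, this error is $t^2/3$. By Lemma~\ref{lem:twins} we obtain $\opt(G)$ exactly, which is NP-hard \cite{BBC04}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Let $y$ be a vertex of a graph $G_0$. Put $k=\lceil1/\eps\rceil$, $T=\lceil2/\gamma\rceil$, $t=Tk$ and $B=t^2\opt(G_0)$. Form $G$ from $G_0^t$ by adding a clique $K$ of size $k$ and a vertex $v$ adjacent to $K$ and to all twins of $y$. Then $K$ is $\eps$-good. The procedure returns $K\cup\{v\}$ with some probability $p$ and $K$ otherwise, so $\E[\alg(C)]=pt+(1-p)k$. Either way, $\opt(G-C)\ge B$.

If $y$ is free, then $v$ can join the twins of $y$, so $\opt(G)\le B+k$. The guarantee gives $pt+(1-p)k\le(2-\gamma)k$, that is,
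\[p\le\frac{1-\gamma}{T-1}<\frac1T.\]

If $y$ is not free, we claim that $\opt(G-K)\ge B+t$. Take a clustering of $G-K$ in which $v$ lies with $at$ twins of $y$ and $bt$ other vertices. The pairs at $v$ cost $t-(a-b)t$, so we may assume $a>b$. In the random clustering of $G_0$ from Lemma~\ref{lem:twins}, $y$ is a singleton with probability at least $a(1-b)\ge a-b$. In that event the cost is at least $\opt(G_0)+1$. So the pairs inside $G_0^t$ cost at least $B+(a-b)t^2$, and the claim follows.

Since $\opt(G)\le B+t$, deleting $K$ does not lower the optimum, and deleting $K\cup\{v\}$ lowers it by at most $t$. The guarantee gives $pt+(1-p)k\le(2-\gamma)pt$, that is,
\[p\ge\frac1{(1-\gamma)T+1}>\frac1T.\]
The gap between the two cases is a constant, so repeated runs decide whether $y$ is free. Lemma~\ref{lem:free} completes the proof.
\end{proof}

\section{Replacing good clusters by tolls}\label{sec:tolls}
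Fix $0<\beta\le10^{-4}$ and let $\delta=30\beta$.

\begin{definition}
A \emph{core} is a $\frac1{12}$-good cluster $K$ with $\partial K\le\delta|K|^2$. It is \emph{strict} if it is also $\frac1{18}$-good.
\end{definition}

We find cores with a variant of the cleaning step of \cite{CCL24}, namely
\[\trim(X)=\{u\in X:|N(u)\triangle X|\le|X|/20\}.\]
The proof of the next lemma is in Appendix~\ref{app:trim}.

\begin{lemma}\label{lem:trim}
Let $C$ be $\beta$-good-on-average and $|X\triangle C|\le\err(C)/|C|$. Then $K=\trim(X)$ is a strict core with $\partial K\le28\err(C)$ and $|C\setminus K|\le26\err(C)/|C|$.
\end{lemma}

Any family $\mathcal K$ of disjoint cores defines a toll instance $I=(G[L],r)$, where $L$ is the set of vertices in no core and
\[r_v=\max\Bigl\{0,\ \max_{K\in\mathcal K}\bigl(2|N(v)\cap K|-|K|\bigr)\Bigr\}.\]
Let $b_v\ge r_v$ be the number of neighbours that $v\in L$ has in cores. Let $Z$ be the sum of three terms: the number of non-edges inside cores, the number of edges between different cores, and $\sum_{v\in L}(b_v-r_v)$. Write $\partial\mathcal K=\sum_{K\in\mathcal K}\partial K$.

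\begin{lemma}\label{lem:back}
A solution $\tau$ of $I$ yields, in linear time, a clustering of $G$ of cost at most $Z+\cost(\tau)+2\delta\,\partial\mathcal K$.
\end{lemma}
\begin{proof}
Use the cores and the clusters of $\tau$. An exiting vertex with $r_v>0$ joins a core that attains $r_v$, and the other exiting vertices become singletons. The pairs between $v\in L$ and the cores cost $b_v-r_v$ if $v$ exits and $b_v$ otherwise. A pair inside $L$ costs the same as in $\tau$, unless both its vertices join the same core $K$. A vertex that joins $K$ has more than $|K|/2$ neighbours there, so at most $2\partial K/|K|$ vertices do. They form at most $2(\partial K)^2/|K|^2\le2\delta\,\partial K$ pairs.
\end{proof}

For the converse we need that good clusters are not split. This is known for optimal clusterings (see \cite{CLLN23} and \cite[Section 5]{LTY26}), and we include an algorithmic version of the argument.

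\begin{lemma}\label{lem:forth}
A clustering of $G$ of cost $c$ yields, in polynomial time, a solution $\tau$ of $I$ with $Z+\cost(\tau)\le c+2\delta\,\partial\mathcal K$.
\end{lemma}
\begin{proof}
Apply the following moves for as long as one of them lowers the cost:
\begin{enumerate}
\item[(i)] make a core a cluster of its own;
\item[(ii)] split a cluster $C$ into $C\cap K$ and $C\setminus K$, for a core $K$;
\item[(iii)] move one vertex to another cluster.
\end{enumerate}
This stops after at most $n^2$ moves. Consider a core $K$ of size $k$, put $\eta=\frac1{12}$, and let $C$ be a cluster maximising $|C\cap K|$.

By (i), the pairs meeting $K$ cost at most $\eta k^2$. At least $k|K\setminus C|/2$ pairs inside $K$ are separated, and at most $\eta k^2/2$ of them are non-edges. Hence $|K\setminus C|\le3\eta k$. By (ii), at least half of the pairs between $C\cap K$ and $C\setminus K$ are edges, so $|C\setminus K|\le2\eta k$. A vertex of $K\setminus C$ would now pay at least $(1-4\eta)k=2k/3$, and at most $6\eta k=k/2$ after moving to $C$. So (iii) gives $K\subseteq C$.

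Using (ii) again, $|C\setminus K|\le2\partial K/k<k$. Each core is thus a strict majority of its cluster, and no two cores share a cluster. Let the vertices of all the sets $C\setminus K$ exit, and keep the clusters without a core. On its pairs with the cores, an exiting vertex $v$ paid at least $b_v-r_v$, and any other $v\in L$ paid $b_v$. Within $L$, only the pairs inside a set $C\setminus K$ change their cost, and there are at most $2\delta\,\partial K$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tolls}]
Let $\mathcal K$ consist of $\trim(C)$ for each $\beta$-good-on-average cluster $C$ of the given clustering. Lemma~\ref{lem:trim} with $X=C$ shows that these are strict cores and that $\partial\mathcal K\le56\Gamma$. For such a cluster,
\[\vol(C\setminus\trim(C))\le|C|\,|C\setminus\trim(C)|+\err(C)\le27\err(C).\]
The other clusters satisfy \eqref{eq:vol} with parameter $\beta$. Therefore $\vol(L)\le(1+1/\beta)\cdot2\Gamma\le4\Gamma/\beta$. The two cost bounds are Lemma~\ref{lem:back} and Lemma~\ref{lem:forth} applied to an optimal clustering. The cores, the tolls and $Z$ can be computed with a constant number of passes over the edges.
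\end{proof}

\section{Sharing good clusters between copies}\label{sec:fold}
The cliques of Lemma~\ref{lem:gadget} are themselves good clusters, so they do not give Theorem~\ref{thm:fold}. Instead, we attach several copies of $G[L]$ to one clique, until its boundary has size about $\delta|K|^2$. It is then still a core, but no longer very good.

Let $\beta=13\eps$, so that $\delta=390\eps\le0.003$. We first enlarge the family of cores.

\begin{lemma}\label{lem:saturate}
In deterministic polynomial time we can find disjoint cores $\mathcal K$ with $\partial\mathcal K=O(\opt(G))$ such that
\begin{enumerate}
\item[(a)] no cluster $C\subseteq L$ is $\beta$-good-on-average in $G$;
\item[(b)] $|N(v)\triangle K|\ge|K|/25$ for all $v\in L$ and $K\in\mathcal K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a clustering of cost $\Gamma=O(\opt(G))$ from \cite{BBC04}, and start with the strict cores from the proof of Theorem~\ref{thm:tolls}. While $\trim(N(v)\cap L)$ is a strict core for some $v\in L$, add it to $\mathcal K$ and remove it from $L$. Each added core has $\partial K\le\delta|K|^2\le2\delta\vol(K)$, so together they add at most $2\delta\cdot4\Gamma/\beta=240\Gamma$ to $\partial\mathcal K$.

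Suppose that some $C\subseteq L$ is still $\beta$-good-on-average. Choose $v\in C$ with $|N(v)\triangle C|\le\err(C)/|C|$. Lemma~\ref{lem:trim} applies to $X=N(v)\cap L$, so the loop would not have stopped. This proves (a), which remains true when $L$ shrinks.

Now visit each core $K$ once. With $k=|K|$, move into it, simultaneously, all $v\in L$ with $|N(v)\triangle K|\le k/20$. Each of them has at least $19k/20$ neighbours in $K$ and at most $k/20$ elsewhere. So there are at most $2\delta k$ of them, and $\partial K$ does not increase. The new set $K'$ is a core because $\frac1{18}+2\delta\le\frac1{12}$. Every remaining $v\in L$ has $|N(v)\triangle K'|\ge(\frac1{20}-2\delta)k\ge|K'|/25$.
\end{proof}

\paragraph{The graph $H$.} Let $b(K)$ be the number of edges between $K$ and $L$. We ignore the cores with $b(K)=0$. For each other core, let $t_K\ge1$ be the power of two with
\[\delta|K|^2/2<t_K\,b(K)\le\delta|K|^2.\]
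Let $t$ be the largest $t_K$, or $1$ if there is none. Take $t\le n^2$ disjoint copies of $G[L]$. For each $K$, divide the copies into blocks of $t_K$, and give each block a new clique of size $|K|$. Join each copy of $v\in L$ in the block to $|N(v)\cap K|$ vertices of this clique, handing out the clique vertices in cyclic order.

A clique vertex receives at most $\lceil\delta|K|\rceil$ outside neighbours. This is at most $|K|/12$, because a core with $b(K)>0$ has $|K|\ge12$. So the new cliques are disjoint cores of $H$, and the toll instance they define consists of $t$ disjoint copies of $I$. Every copy of $v\in L$ has the same degree as $v$.

\begin{lemma}\label{lem:nogood}
No cluster of $H$ is $\eps$-good-on-average.
\end{lemma}
\begin{proof}
Suppose $\err(C)\le\eps c^2$, where $c=|C|$. Call $u\in C$ \emph{typical} if $|N(u)\triangle C|\le c/10$. All but $10\eps c$ vertices of $C$ are typical.

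First suppose that no typical vertex lies in a new clique. Choose $v\in C$ with $|N(v)\triangle C|\le\eps c$. It is typical, so it lies in a copy of $L$. Let $C'$ be the part of $C$ in that copy. At most $10\eps c$ vertices of $C$ lie in new cliques. At most $\eps c$ lie in other copies, as these are non-neighbours of $v$. Hence $\err(C')\le12\eps c^2\le\beta|C'|^2$. Since degrees are preserved, $\err(C')$ is the same in $G$ as in $H$, contradicting (a).

Now suppose that a typical vertex $u$ lies in a new clique $K$ of size $k$. Then $0.9c\le d(u)\le13k/12$ and $|K\setminus C|\le c/10$. This gives $\err(C)\le1.5\eps k^2$ and $|K\cap C|\ge0.87k$. Every pair between $K\cap C$ and $K\setminus C$ counts towards $\err(C)$. Every pair between $K\cap C$ and $C\setminus K$ counts towards $\err(C)$ or $\partial K$. Thus
\[|K\setminus C|\le2\eps k,\qquad|C\setminus K|\le2\delta k,\qquad|C\triangle K|\le k/100.\]
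By (b), every outside neighbour $v$ of $K$ has $|N(v)\triangle C|\ge k/25-k/100=0.03k$. So at most $50\eps k$ of these neighbours lie in $C$. An edge leaving $K$ starts in $K\setminus C$, or leaves $C$, or ends in $C\setminus K$. Therefore
\[\partial K\le2\eps k\cdot k/12+1.5\eps k^2+50\eps k^2<\delta k^2/2,\]
contradicting the choice of $t_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
By Lemma~\ref{lem:nogood}, it remains to bound the loss. The new cliques have total boundary at most $t\,\partial\mathcal K$, and the constant associated with them is $Z_H=t\sum_{v\in L}(b_v-r_v)$. Put $Z_0=Z-Z_H/t\ge0$. Applying Lemma~\ref{lem:forth} in $G$ and Lemma~\ref{lem:back} in $H$ gives
\[Z_0+\opt(H)/t\le\opt(G)+4\delta\,\partial\mathcal K.\]
Given a clustering of $H$ of cost $c_H$, apply Lemma~\ref{lem:forth} in $H$, restrict the solution to its cheapest copy of $I$, and apply Lemma~\ref{lem:back} in $G$. The result costs at most $Z_0+c_H/t+4\delta\,\partial\mathcal K$. If $\E[c_H]\le\rho\opt(H)$, then in expectation this is at most $\rho(\opt(G)+8\delta\,\partial\mathcal K)=(1+O(\eps))\rho\opt(G)$.
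\end{proof}

\section{Lifting a clustering of a sample}\label{sec:lift}
Let $I$, $w$ and $\Lambda$ be as in Theorem~\ref{thm:degree}, and put
\[\theta=1/\Lambda,\qquad q=\Lambda^2,\qquad D=\Lambda^{11}.\]
In this section we assume that $F$ is \emph{balanced}, meaning that $w(u)\le\Lambda w(v)$ whenever $u$ and $v$ are adjacent. Neighbourhoods refer to $F$. For a vector $z\in\mathbb R^L$ and a set $S$, we write $z(S)=\sum_{v\in S}z(v)$.

\paragraph{Fractional solutions.} Let $A_{uv}=1$ if $u\in N(v)$ and $A_{uv}=0$ otherwise, and let $M_{uv}=2A_{uv}-1$. A \emph{fractional solution} is a finite sequence $x=(x_0,x_1,\dots)$ of non-negative vectors in $\mathbb R^L$. The vector $x_0$ is the part that exits, and $x_c$ for $c\ge1$ is cluster $c$. The \emph{mass} of $x$ is the vector $\sum_{c\ge0}x_c$. Define
\[\val(x)=\langle r,x_0\rangle+\tfrac12\sum_{c\ge1}x_c^\top Mx_c,\qquad\tot(\mu)=\langle r,\mu\rangle+\tfrac12\mu^\top A\mu.\]
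An ordinary solution $x$ with exit set $U$ has mass $\one$, and counting pairs gives
\begin{equation}\label{eq:identity}
\tot(\one)-\val(x)=\cost(x)+|U|/2.
\end{equation}

\paragraph{The sample.} Independently for each $i\in\{1,\dots,q\}$ and $v\in L$, let $\xi^i_v=w(v)/(qD)$ with probability $D/w(v)$, and $\xi^i_v=0$ otherwise. Then
\[\E[\xi^i_v]=1/q,\qquad\E[(\xi^i_v)^2]=w(v)/(q^2D).\]
For $0\le i\le q$, put $\nu^i=\frac iq\one+\sum_{j>i}\xi^j$. The \emph{sample} is $\mu=\nu^0$. The coordinates of $\nu^i$ are independent, with mean $1$ and variance at most $w(v)/(qD)$. By balance,
\begin{equation}\label{eq:moment}
\E\bigl[\nu^i(N(v))^2\bigr]\le w(v)^2+\Lambda w(v)^2/(qD)\le2w(v)^2.
\end{equation}

We move from mass $\mu$ to mass $\one$ in $q$ greedy steps, in the spirit of \cite{GGR98,MS08}. Given a fractional solution $z$, the best marginal value available to $v$ is
\[f_z(v)=\max\Bigl\{r_v,\ \max_{c\ge1}(Mz_c)(v)\Bigr\},\qquad\text{where }(Mz_c)(v)=2z_c(N(v))-z_c(L).\]

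\begin{algorithm}[h]
\caption{$\textsc{Lift}(x)$, for a fractional solution $x$ of mass $\mu$}\label{alg:lift}
\begin{algorithmic}[1]
\State Split $x$ proportionally as $x^1+\dots+x^q$, where $x^i$ has mass $\xi^i$.
\For{$i=1,\dots,q$}
\State $z\gets\sum_{j<i}y^j+\sum_{j>i}x^j$
\State Let $y^i$ put mass $1/q$ of each $v\in L$ on an option attaining $f_z(v)$, exiting if that is one.
\EndFor
\State \Return $y=y^1+\dots+y^q$
\end{algorithmic}
\end{algorithm}

The solution $z$ in step $i$ may depend on $\xi^i$ in any way, but its mass $\nu^i-\one/q$ is independent of $\xi^i$. So we need a bound that holds for all $z$ of that mass at once.

\begin{lemma}\label{lem:uniform}
For $1\le i\le q$, with $z$ ranging over all fractional solutions of mass $\nu^i-\one/q$,
\[\E\Bigl[\sup_z\sum_{v\in L}(\xi^i_v-1/q)f_z(v)\Bigr]\le13\theta W/q.\]
\end{lemma}

The proof, in Appendix~\ref{app:uniform}, uses a second and much sparser sample, as in \cite{GGR98,FS02,BHHS11}. Any cluster that is valuable to $v$ is likely to contain a neighbour of $v$ from that sample. Lemma~\ref{lem:max} then treats the points of that sample one at a time, each at its own scale, so that no union bound over clusterings is needed.

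\begin{lemma}\label{lem:lift}
However $x$ is chosen after seeing the sample, $y=\textsc{Lift}(x)$ has mass $\one$ and satisfies $\E[\val(y)]\ge\E[\val(x)]-16\theta W$.
\end{lemma}
\begin{proof}
Step $i$ replaces $z+x^i$ by $z+y^i$. Let $S_c$ be the set of vertices that choose cluster $c\ge1$ in this step. Expanding the quadratic form and using $-1\le M_{uv}\le A_{uv}$, we get
\begin{align*}
\val(z+x^i)&\le\val(z)+\sum_v\xi^i_vf_z(v)+\tfrac12(\xi^i)^\top A\xi^i,\\
\val(z+y^i)&\ge\val(z)+\frac1q\sum_vf_z(v)-\frac1{2q^2}\sum_{c\ge1}|S_c|^2.
\end{align*}
The last term of the first line has expectation at most $W/q^2$.

For the second line we show that no cluster attracts too many vertices. Every $v\in S_c$ has $z_c(N(v))>z_c(L)/2$. If $S_c$ is non-empty, then averaging over $z_c$ gives a vertex $u$ with $|N(u)\cap S_c|>|S_c|/2$. In particular $w(u)>|S_c|/2$, so by balance each vertex of $N(u)\cap S_c$ has weight at least $|S_c|/(2\Lambda)$. Hence $|S_c|^2\le4\Lambda w(S_c)$, and $\sum_c|S_c|^2\le4\Lambda W$.

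With Lemma~\ref{lem:uniform}, the expected loss in one step is at most
\[13\theta W/q+W/q^2+2\Lambda W/q^2\le16\theta W/q.\]
Summing over the $q$ steps proves the lemma.
\end{proof}

\section{Reducing the degree}\label{sec:degree}
It remains to balance the graph and to turn the weighted sample into an unweighted graph. Choose $s\in\{0,\dots,\Lambda-1\}$ uniformly, and put $v$ in the \emph{band} numbered $\lfloor(s+\log_\Lambda w(v))/\Lambda\rfloor$. Weights in one band differ by a factor of at most $\Lambda^\Lambda$. Obtain $F'$ from $F$ by deleting all edges between different bands, and all edges whose endpoints differ in weight by a factor of more than $\Lambda$.

The graph $F'$ is balanced. From now on, $N$, $\val$ and $\tot$ refer to $F'$ unless they have the subscript $F$. We have $\val\le\val_F$ and $\tot\le\tot_F$. Write $\Phi=\tot_F(\one)$.

\begin{lemma}\label{lem:bands}
There is an ordinary solution $x^*$, determined by $I$, $w$ and $s$, that has each cluster inside one band and satisfies $\E[\val(x^*)]\ge\Phi-\opt(I)-4\theta W$.
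\end{lemma}
\begin{proof}
By \eqref{eq:identity}, an optimal solution of $I$ has value at least $\Phi-\opt(I)-\theta W$ in $F$. A vertex $v$ in a cluster $C$ has $|C|\le2w(v)$, since otherwise it would be better off as a singleton. Let every $v\in C$ with $w(v)>\Lambda|C|/2$ exit. Each loses a value of at most $|C|\le2\theta w(v)$.

The weights left in a cluster are within a factor $\Lambda$ of each other. So each of the at most $W/2$ edges inside clusters is deleted only if it joins two bands, which happens with probability at most $\theta$. A deletion lowers the value by $2$, so the expected loss is at most $\theta W$. Finally, splitting the clusters along the bands cannot lower the value in $F'$.
\end{proof}

\paragraph{The graph $H$.} Draw the sample $\mu$. Call $v$ \emph{overloaded} if $\mu(N(v))>\Lambda w(v)$, and let $\mu'$ be $\mu$ with the overloaded coordinates set to zero. For each non-empty band $L_j$, let
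\[h_j=\min_{v\in L_j}w(v)/(qD).\]
All weights are powers of two and at least $qD=\Lambda^{13}$. So $h_j$ is a positive integer that divides $\mu'_v$ for every $v\in L_j$. Let $I_j$ be the toll instance obtained from $F'[L_j]$ by replacing each $v$ with a clique of $\mu'_v/h_j$ twins, each with toll $\lfloor r_v/h_j\rfloor$. The graph $H$ is the disjoint union, over all $j$, of $h_j^2$ copies of $G(I_j)$.

The twins of $v\in L_j$, and the vertices of their toll cliques, have at most
\[(\Lambda+1)w(v)/h_j\le2\Lambda\cdot qD\cdot\Lambda^\Lambda=2\Lambda^{\Lambda+14}\]
neighbours. The number of vertices of $H$ is at most $\sum_j\sum_{v\in L_j}\mu'_v(h_j+r_v)\le2\langle\mu,w\rangle$, which has expectation $2W$.

Solutions $\tau_j$ of the instances $I_j$ define a fractional solution $x'$ of mass $\mu'$, in which each twin in $I_j$ carries mass $h_j$. Apply \eqref{eq:identity} to $I_j$ and multiply by $h_j^2$. The rounding of the tolls contributes less than $h_j$ per unit of mass that stays, and the term $|U|/2$ contributes $h_j/2$ per unit of mass that exits. Since $h_j\le\theta w(v)$ for $v\in L_j$,
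\begin{equation}\label{eq:scale}
0\le\tot(\mu')-\val(x')-\sum_jh_j^2\cost(\tau_j)\le\theta\langle\mu,w\rangle.
\end{equation}

For a non-negative vector $\nu$, let $x^*[\nu]$ be the fractional solution that puts mass $\nu_v$ where $x^*$ puts $v$.

\begin{lemma}\label{lem:complete}
We have $\E[\tot(\mu')]\le\Phi+\theta W$ and $\E[\val(x^*[\mu'])]\ge\Phi-\opt(I)-10\theta W$.
\end{lemma}
\begin{proof}
We have $\E[\mu_v]=1$, $\E[\mu_u\mu_v]=1$ for $u\ne v$, and $1\le\E[\mu_v^2]\le1+\theta w(v)$. As $\tot(\mu')\le\tot(\mu)$, this gives the first bound. Since $M_{vv}=1$, it also gives $\E[\val(x^*[\mu])]\ge\E[\val(x^*)]$.

Removing an overloaded vertex $v$ lowers the value by at most
\[\mu_v\max\{r_v,\mu(N(v))\}\le\theta\mu_v\,\mu(N(v))^2/w(v).\]
As $\mu_v\le w(v)$, we have $\mu(N(v))^2\le2w(v)^2+2\mu(N(v)\setminus\{v\})^2$. The right side is independent of $\mu_v$ and has expectation at most $6w(v)^2$ by \eqref{eq:moment}. So the expected total loss is at most $6\theta W$, and Lemma~\ref{lem:bands} gives the second bound.
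\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Suppose we are given a clustering of $H$ of cost $c_H$. For each $j$, restrict it to the copy of $G(I_j)$ where it is cheapest. Lemma~\ref{lem:gadget} gives solutions $\tau_j$ with $\sum_jh_j^2\cost(\tau_j)\le c_H$. By \eqref{eq:scale}, the corresponding $x'$ satisfies
\[\val(x')\ge\tot(\mu')-c_H-\theta\langle\mu,w\rangle.\]
The fractional solution $x^*[\mu']$ also comes from solutions of the $I_j$. So Lemma~\ref{lem:gadget} and \eqref{eq:scale} give $\opt(H)\le\tot(\mu')-\val(x^*[\mu'])$. Using $\E[c_H]\le\rho\,\E[\opt(H)]$ and Lemma~\ref{lem:complete},
\begin{align*}
\E[\val(x')]&\ge\rho\,\E[\val(x^*[\mu'])]-(\rho-1)\E[\tot(\mu')]-\theta W\\
&\ge\Phi-\rho\opt(I)-11\rho\theta W.
\end{align*}

Extend $x'$ to a solution $x$ of mass $\mu$ by letting the overloaded vertices exit, which does not lower the value. Compute $y=\textsc{Lift}(x)$. Then let each $v$ independently take option $c\ge0$ with probability $y_c(v)$, giving an ordinary solution $\hat y$. In expectation, this preserves the linear and off-diagonal terms of $\val(y)$ and does not lower the diagonal terms. By \eqref{eq:identity} and Lemma~\ref{lem:lift},
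\[\E[\cost(\hat y)]\le\Phi-\E[\val_F(\hat y)]\le\Phi-\E[\val(y)]\le\rho\opt(I)+27\rho\theta W.\]

The graph $H$ has expected size $O_\Lambda(W)$. During \textsc{Lift}, each vertex has mass in $O_\Lambda(1)$ clusters, and $v$ only needs to consider clusters with mass in $N(v)$. Each of the $q$ steps therefore takes time $O_\Lambda(W)$.
\end{proof}

\appendix
\section{Missing Proofs in Section~\ref{sec:tolls}}
\subsection{Proof of Lemma~\ref{lem:trim}}\label{app:trim}
Let $c=|C|$ and $a=\err(C)/c\le10^{-4}c$, so that $|X\triangle C|\le a$. A vertex $u\in(C\cap X)\setminus K$ has
\[|N(u)\triangle C|>|X|/20-a\ge c/25,\]
so there are at most $25a$ such vertices. Hence $|C\setminus K|\le26a$, $|X\setminus K|\le26a$ and $|K|\ge0.997c$. Every $u\in K$ satisfies
\[|N(u)\triangle K|\le(c+a)/20+26a\le0.053c\le|K|/18.\]
A vertex $u\in K\cap C$ has at most $|N(u)\triangle C|+26a$ neighbours outside $K$. Each of the at most $a$ vertices of $K\setminus C$ has at most $c$ such neighbours. Therefore
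\[\partial K\le\err(C)+26ac+ac=28\err(C)\le28\beta c^2\le\delta|K|^2.\]

\section{Missing Proofs in Section~\ref{sec:lift}}
\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}
Write $\xi=\xi^i$ and $\nu=\nu^i-\one/q$. These vectors are independent, and $0\le\nu\le\nu^i$. Call $v$ \emph{light} if $\nu(N(v))\le\Lambda w(v)$, and let $J$ be the set of light vertices.

\paragraph{Vertices that are not light.} For $v\notin J$ and every $z$, we have $0\le f_z(v)\le\nu(N(v))\le\theta\,\nu(N(v))^2/w(v)$. By independence and \eqref{eq:moment}, these vertices contribute at most $2\theta W/q$ to the expected supremum.

\paragraph{Symmetrisation.} Now fix $\nu$. Let $\xi'$ be an independent copy of $\xi$, let $a_v=|\xi_v-\xi'_v|$, and let $\sigma_v$ be independent uniform signs. By Jensen's inequality and the symmetry of $\xi_v-\xi'_v$,
\[\E\sup_z\sum_{v\in J}(\xi_v-1/q)f_z(v)\le\E\sup_z\sum_{v\in J}\sigma_va_vf_z(v).\]
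Here $\E[a_v]\le2/q$ and $\E[a_v^2]\le2w(v)/(q^2D)$.

\paragraph{Landmarks.} Independently of $a$ and $\sigma$, place at each vertex $u$ an independent Poisson number of \emph{landmarks}, with mean $\Lambda^2\nu_u/w(u)$. Let $T$ be the resulting multiset of vertices. Define
\[B_u=2\Lambda^2w(u),\qquad P_u=\{\zeta\in\mathbb R^L:0\le\zeta\le\nu,\ \zeta(L)\le B_u\}.\]
For a choice $\vec\zeta$ of one vector $\zeta_t\in P_t$ for each landmark $t\in T$, let
\[g_{\vec\zeta}(v)=\max\Bigl\{r_v,\ \max_{t\in T\cap N(v)}(M\zeta_t)(v)\Bigr\}.\]

We show that every $f_z$ is close to an average of such functions. Give each landmark $t$ an independent label $c\ge0$, with probability $z_c(t)/\nu_t$. Set $\zeta_t=z_c$ if $c\ge1$ and $z_c\in P_t$, and $\zeta_t=0$ otherwise. Then $r_v\le g_{\vec\zeta}(v)\le f_z(v)$ for all $v$.

Let $v\in J$ have $f_z(v)>r_v$, attained by cluster $c$, and put $b=z_c(N(v))$. Then $f_z(v)\le b$. For every $u\in N(v)$ we also have $z_c(L)<2b\le2\Lambda w(v)\le B_u$. So $g_{\vec\zeta}(v)=f_z(v)$ as soon as a landmark in $N(v)$ has label $c$. The number of such landmarks is Poisson with mean
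\[\sum_{u\in N(v)}\Lambda^2z_c(u)/w(u)\ge\Lambda b/w(v).\]
Since $be^{-\Lambda b/w(v)}\le\theta w(v)$, every $v\in J$ satisfies
\[0\le f_z(v)-\E_{T,\text{labels}}[g_{\vec\zeta}(v)]\le\theta w(v).\]
The distribution of $T$ does not depend on $z$. Hence, for all $a$ and $\sigma$,
\begin{equation}\label{eq:landmarks}
\sup_z\sum_{v\in J}\sigma_va_vf_z(v)\le\theta\langle a,w\rangle+\E_T\sup_{\vec\zeta}\sum_{v\in J}\sigma_va_vg_{\vec\zeta}(v).
\end{equation}
The first term on the right has expectation at most $2\theta W/q$.

\paragraph{One landmark at a time.} Fix $a$ and $T$. As $r_v\ge0$, the vector $(a_vg_{\vec\zeta}(v))_{v\in J}$ is the coordinatewise maximum of the fixed vector $(a_vr_v)_{v\in J}$ and one vector for each landmark $t$. That vector equals $a_v(M\zeta_t)(v)$ for $v\in N(t)$ and $0$ elsewhere. By Lemma~\ref{lem:max},
\[\E_\sigma\sup_{\vec\zeta}\sum_{v\in J}\sigma_va_vg_{\vec\zeta}(v)\le\sum_{t\in T}R_t,\qquad\text{where }R_u=\E_\sigma\sup_{\zeta\in P_u}\sum_{v\in J\cap N(u)}\sigma_va_v(M\zeta)(v).\]

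To bound $R_u$, put $Y=\sum_{v\in J\cap N(u)}\sigma_va_v$ and $Y_p=\sum_{v\in J\cap N(u)\cap N(p)}\sigma_va_v$ for $p\in L$. For $\zeta\in P_u$, the Cauchy--Schwarz inequality gives
\[\sum_{v\in J\cap N(u)}\sigma_va_v(M\zeta)(v)=2\sum_p\zeta(p)Y_p-\zeta(L)Y\le2\Bigl(B_u\sum_p\nu_pY_p^2\Bigr)^{1/2}+B_u|Y|.\]
Let $S_u=\sum_{v\in N(u)}a_v^2$. Then $\E_\sigma[Y^2]\le S_u$. Every $v\in J\cap N(u)$ has $\nu(N(v))\le\Lambda w(v)\le B_u$, so
\[\E_\sigma\sum_p\nu_pY_p^2=\sum_{v\in J\cap N(u)}a_v^2\,\nu(N(v))\le B_uS_u.\]
By Jensen's inequality, $R_u\le3B_u\sqrt{S_u}$. Balance gives $\E[S_u]\le2\Lambda w(u)^2/(q^2D)$. With $D=\Lambda^{11}$,
\[\E_a[R_u]\le6\Lambda^2w(u)\cdot\frac{\sqrt2\,w(u)}{q\Lambda^5}\le\frac{9\,w(u)^2}{q\Lambda^3}.\]
The last term of \eqref{eq:landmarks} therefore has expectation at most
\[\sum_u\frac{\Lambda^2\nu_u}{w(u)}\cdot\frac{9\,w(u)^2}{q\Lambda^3}=\frac{9\theta\langle\nu,w\rangle}q.\]
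Finally, $\E\langle\nu,w\rangle\le W$. The three contributions add up to $(2+2+9)\theta W/q=13\theta W/q$.

\end{document}
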